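# Adaptation from Human Feedback via Preference-Order-Preserving Embedding: A Corrected Guarantee with a Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper revisits the convergence guarantee of POEM (Xu & Zhu, 2025), a method that infers a task embedding from preference queries. The guarantee cannot be proved at its printed strength, because it is false: its assumptions force the policy embedding to be constant. We repair the assumptions and give a short, self-contained proof of both parts of the corrected theorem. The density bound keeps its original form and follows from rotating a pair of candidates until they trade places. Convergence holds for the policy embedding and the direction of the reward embedding, and follows from placing the candidates along one segment.

## 1. Introduction

Meta-reinforcement learning (meta-RL) with human feedback seeks a good policy for a new task after a few trajectory comparisons. POEM (Xu & Zhu, 2025) keeps a set of candidate task embeddings. It asks the comparison that splits this set most evenly and discards the candidates that contradict the answer.

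Its main result (Theorem 2 there, stated fully as Theorem 3) makes two claims. First, the candidate density at the true embedding grows like $2^k$ after $k$ queries, up to a ceiling set by the error tolerance. Second, with zero tolerance, the candidates converge to the true embedding. Both claims fail as printed.

**Main contribution.** We do not prove the printed theorem. We (i) disprove it, (ii) prove a corrected version of both claims, and (iii) show by examples why the constant, the notion of convergence and the query rule also need correction. Table 1 lists the changes.

*Table 1. The printed and the corrected guarantee (notation in Sections 2 and 5)*

| | Printed | Corrected |
|---|---|---|
| Policy embedding | Lipschitz | Continuous away from zero reward, and separates reward directions |
| Reward embedding | Bijection with Lipschitz inverse | Also Lipschitz, with $d\ge2$ and $f_r(z^*)\ne0$ |
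| Density bound, $\epsilon=0$ | Factor $2^k$ | Unchanged |
| Density bound, $\epsilon>0$ | Constant $L_r$ | Constant $\kappa/\omega$ |
| What converges | Task embedding | Policy embedding and reward direction |

**Related works.** Appendix A discusses earlier work and the origin of the ideas used here.

## 2. Problem Statement

**Embeddings.** A task $\mathcal T$ has a return function $J_{\mathcal T}$, an optimal policy $\pi^*_{\mathcal T}$ and an embedding $z^{\mathcal T}\in\mathbb R^d$. Two maps $f_r,f_\pi:\mathbb R^d\to\mathbb R^d$ give the reward and policy embeddings, and the similarity is $S(z,z')=\langle f_r(z),f_\pi(z')\rangle$. The new task has embedding $z^*$.

**Error tolerance.** Fix $\epsilon\in[0,\frac12)$. If the oracle prefers the policy of $z'$ to that of $z''$, POEM keeps $z$ when the logistic function of $S(z,z')-S(z,z'')$ is at least $\frac12-\epsilon$. Equivalently,

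$$S(z,z')-S(z,z'')\ge-\lambda,\qquad \lambda\triangleq\log\frac{1+2\epsilon}{1-2\epsilon}.\tag{1}$$

We retain the following hypotheses of Xu & Zhu (2025).

**Assumption 1.**

(i) *The embedding $Z$ of a random task follows $\mathcal N(0,I)$, whose density we denote by $\varphi$.*

(ii) *The map $f_r$ is a bijection, and $f_r^{-1}$ is $L_r$-Lipschitz.*

(iii) *The decoder maps $f_\pi(z^{\mathcal T})$ to $\pi^*_{\mathcal T}$, and for all tasks,*
$$S(z^{\mathcal T_0},z^{\mathcal T_1})\ge S(z^{\mathcal T_0},z^{\mathcal T_2})\iff J_{\mathcal T_0}(\pi^*_{\mathcal T_1})\ge J_{\mathcal T_0}(\pi^*_{\mathcal T_2}).$$

(iv) *Every answer of the oracle satisfies (1) at $z=z^*$.*

The equivalence in (iii) is their preference-order-preserving property, in the form of their equation (1).

**Candidate sets.** We work in reward coordinates. Let $\mu$ be the law of $f_r(Z)$, and put $u^*=f_r(z^*)$ and $g=f_\pi\circ f_r^{-1}$. Define

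$$H(a,b)\triangleq\{u:\langle u,g(a)-g(b)\rangle\ge-\lambda\}.$$

Start from $V_0=\mathbb R^d$. Each round queries nonzero $a,b\in V_k$ and sets $V_{k+1}=V_k\cap H(a,b)$ if $a$ is preferred. Thus $V_k$ is closed, convex and contains $u^*$. It is a cone when $\epsilon=0$.

Given the first $k$ queries and answers, the candidate $Z_k$ is distributed as $Z$ conditioned on $f_r(Z)\in V_k$. Its density $p_k$ satisfies

$$p_k(z^*)=\varphi(z^*)/P_k,\qquad P_k\triangleq\mu(V_k).\tag{2}$$

**Query rules.** Let $m(a,b)=\mu(V_k\cap H(a,b))$.

- The *exact rule* minimizes $\max\{m(a,b),m(b,a)\}$ over nonzero $a,b\in V_k$.
- The *sampled rule* draws $N\ge2$ independent points from $\mu$ conditioned on $V_k$. It solves the same problem over these points, with counts in place of $\mu$.

Algorithm 2 of Xu & Zhu (2025) runs the sampled rule. Their proof of the first claim replaces it by the exact rule, and their proof of the second relies on the randomness of the query. We make this division explicit.

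**The printed guarantee.** Under Assumption 1 and Lipschitz continuity of $f_\pi$, their Theorem 3 asserts (a) the bound

$$p_k(z^*)\ge\frac{\varphi(z^*)}{(1-C\lambda)2^{-k}+C\lambda}\tag{3}$$

with $C=\sqrt{2/\pi}\,L_r$, and (b) the convergence $Z_k\xrightarrow{d}z^*$ when $\epsilon=0$.

## 3. Method Overview

Every task prefers its own optimal policy. Continuity makes this preference strict, so the *cut* $(g(a)-g(b))^\perp$ passes strictly between $a$ and $b$ whenever $g(a)\ne g(b)$ (Lemma 1). Each part of the proof then needs one further observation.

**Insight 1.** Rotate two candidates about their midpoint until they trade places. The two possible answers also trade places, so at some angle they retain equal mass. For $\epsilon>0$ the midpoint can be the origin, and then the mass retained by both answers is $O(\lambda)$.

**Insight 2.** Suppose the $N$ samples fall near distinct points of the segment from $u^*$ to a wrong direction $v$. Then every pair of samples separates $u^*$ from $v$. We therefore never need to determine which pair the rule selects.

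## 4. Limits of the Printed Guarantee

No hyperplane through the origin has the origin strictly on one side. Lemma 1 therefore has the following consequence.

**Proposition 1.** *The printed assumptions can be satisfied. Whenever they are, $f_\pi$ is constant and $Z_k\sim\mathcal N(0,I)$ for every $k$. Hence both printed claims fail at $\epsilon=0$.*

We replace the Lipschitz condition on $f_\pi$ by the following.

**Assumption 2.** *We have $d\ge2$ and $u^*\ne0$, and $f_r$ is $M_r$-Lipschitz. On $\mathbb R^d\setminus\{0\}$ the map $g$ is continuous, and $g(a)\ne g(b)$ unless $b$ is a positive multiple of $a$.*

A feed-forward network $f_r$ with Lipschitz activations is Lipschitz. The separation condition is implicit in the original proof of (b), which treats every wrong embedding as suboptimal. Changing the assumption is still not enough.

**Proposition 2.** *For $d\ge2$ and $\rho>0$, there is a task family satisfying Assumptions 1 and 2 with $f_r(z)=z$ and $f_\pi(z)=\rho z/|z|$ for $z\ne0$. For this family:*

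(i) *If $\epsilon=0$, then $Z_k$ does not converge to $z^*$ under any query rule.*

(ii) *If $\epsilon>0$ is small and $\rho$ is small enough, then (3) fails with the printed constant.*

(iii) *If $\epsilon=0$ and $d=2$, the sampled rule violates (3) with positive probability.*

(iv) *If $\epsilon=0$ and $d=3$, the exact rule can break ties so that $f_\pi(Z_k)$ does not converge to $f_\pi(z^*)$, for any task with $z_3^*\ne0$.*

Both propositions are proved in Appendix B.2.

## 5. Performance Guarantee for Task Embedding Inference

Let $\omega\triangleq\min_{|e|=1}|g(e)-g(-e)|$, which is positive under Assumption 2. Let $\kappa\triangleq L_r$ if $f_r$ is affine, and $\kappa\triangleq L_r^dM_r^{d-1}$ otherwise.

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let ties be broken arbitrarily.*

*(a) Under the exact rule, (3) holds for every $k\ge0$ with $C=\sqrt{2/\pi}\,\kappa/\omega$.*

*(b) Under the sampled rule with $\epsilon=0$, almost surely*

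$$\sup_{u\in V_k\setminus\{0\}}\angle(u,u^*)\to0.\tag{4}$$

*In particular, $f_r(Z_k)/|f_r(Z_k)|\xrightarrow{d}u^*/|u^*|$ and $f_\pi(Z_k)\xrightarrow{d}f_\pi(z^*)$.*

The proof is in Appendix B.3. Part (a) yields the printed inequality itself when $\epsilon=0$. It does so for all $\epsilon$ when $f_r$ is affine and $\omega\ge1$. Part (b) concerns the policy embedding, which is the only part of the task embedding that the decoder reads. Since (4) is uniform, it also covers whichever candidate the algorithm outputs.

A single rule can achieve both conclusions. The next result, proved in Appendix B.4, is not needed for Theorem 1.

**Proposition 3.** *Under Assumptions 1 and 2 with $\epsilon=0$, the exact rule can break ties, without knowledge of $z^*$, so that (4) holds in addition to (3).*

## 6. Conclusion

The printed guarantee for POEM is false, but after repair its intended content holds: the candidate mass shrinks geometrically to $O(\lambda)$, and the optimal policy embedding is recovered when $\epsilon=0$. We do not claim that Assumption 2 is the weakest possible repair or that $\kappa$ is optimal.

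# Appendix

## A. Related works

**From binary search to preference queries.** Choosing the most even split is generalized binary search (Nowak, 2011). Related criteria appear in reward learning (Sadigh et al., 2017) and meta-RL (Ren et al., 2022). For linear utilities, Pallone et al. (2017) construct evenly split queries from a continuum of alternatives, and Ge et al. (2024) bisect one coordinate at a time. Both synthesize their alternatives freely, whereas POEM must compare the optimal policies of surviving candidates.

**Consistency of comparison-based search.** Novoseller et al. (2019) show that policies sampled from a preference posterior converge to the optimum. Chumbalov et al. (2019) prove almost sure convergence in a noisy distance model, using mirrored pairs and cycling through coordinates. Those two devices reappear in Propositions 2(iv) and 3.

**Comparison of proofs.** The only earlier argument for this guarantee that we know is that of Xu & Zhu (2025). The outline of (a), with an intermediate value argument, a slab estimate and a recursion, is theirs. They find a median cut at zero tolerance and then enlarge each side. We balance the two answers directly at the given tolerance, so one identity gives the recursion. The rotation also keeps the pair among the candidates and controls $|g(a)-g(b)|$, two points their argument omits.

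The plan for (b), eliminating each wrong candidate with positive probability, is also theirs. They assert this step without proof and without a bound uniform in $k$. Our segment argument supplies both, so this part is longer than their sketch.

Lemma 1 is a form of the classical fact that a convex function with a continuous selection of subgradients is differentiable (Phelps, 1993). We prove it directly.

## B. Analysis and Proof

Write $B_R$ for the closed ball of radius $R$ about the origin, $B(x,\delta)$ for an open ball, and $\operatorname{vol}$ for Lebesgue measure. We use two standard facts:

- A continuous injection $\mathbb R^d\to\mathbb R^d$ is an open map (invariance of domain).
- A bi-Lipschitz bijection $F$ of $\mathbb R^d$ satisfies $\int_{F(D)}\varphi=\int_D(\varphi\circ F)\,|\det\nabla F|$ for Borel sets $D$ (change of variables).

### B.1. Strict separation

**Lemma 1.** *Let Assumption 1 hold, and let $g$ be continuous on an open set $\Omega$. If $a,b\in\Omega$ and $w=g(a)-g(b)\ne0$, then $\langle a,w\rangle>0>\langle b,w\rangle$.*

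*Proof.* By Assumption 1(iii), $\langle x,g(x)\rangle\ge\langle x,g(y)\rangle$ whenever $x,y$ are reward embeddings of tasks. These are dense, because $Z$ has full support and $f_r^{-1}$ is an open map. So the inequality holds for all $x,y\in\Omega$. Applying it twice with $a_t=a-tw$ gives

$$\langle a,w\rangle\ \ge\ \langle a,g(a_t)-g(b)\rangle\ \ge\ t\,\langle w,g(a_t)-g(b)\rangle .$$

As $t\downarrow0$, the last inner product tends to $|w|^2$, so $\langle a,w\rangle>0$. Exchanging $a$ and $b$ gives the other inequality. □

Under Assumption 2 there are two consequences. First, $g(ta)=g(a)$ for $t>0$, since no cut separates $a$ from $ta$. Second, if $a\in V_k$ wins a query, then $H(a,b)$ contains a neighborhood of $a$. By convexity and induction, every $V_k$ has nonempty interior, and so $P_k>0$.

### B.2. Failure of the printed guarantee

Let $\Phi$ be the standard normal distribution function. In both examples, tasks are indexed by their embeddings $z\sim\mathcal N(0,I)$, there is a single state, and the oracle is truthful. Optimal trajectories are deterministic, so comparing trajectories is the same as comparing returns.

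*Proof of Proposition 1.* Let action $0$ pay $1$, and let action $i\in\{1,\dots,d\}$ pay $\Phi(z_i)$. Action $0$ is optimal for every task, so $f_r=\mathrm{id}$ and $f_\pi=0$ satisfy the printed assumptions.

In any instance of those assumptions, $g$ is continuous on all of $\mathbb R^d$. Lemma 1 with $a=0$ then forces $g(b)=g(0)$ for all $b$. Hence every $H(a,b)$ equals $\mathbb R^d$, and $p_k=\varphi$. □

*Proof of Proposition 2.* For $z\neq0$, let the actions be the unit vectors, with $e$ paying $\Phi(\langle z,e\rangle)$. The optimal action is $z/|z|$, and the stated maps satisfy both assumptions with $L_r=M_r=1$.

(i) Each $V_k$ is a cone, and the length and direction of $Z$ are independent. So $|Z_k|$ has the law of $|Z|$ for every $k$.

(ii) Since $|g(a)-g(b)|\le2\rho$, every $V_k$ contains $B_{\lambda/(2\rho)}$. Thus $P_1\to1$ as $\rho\to0$. The printed bound requires $P_1\le\frac12(1+\sqrt{2/\pi}\,\lambda)$, which is less than $1$ for small $\epsilon$.

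(iii) Almost surely $V_1$ is a half-plane. One of its two edges makes an angle of at least $\pi/2$ with $u^*$. With positive probability, all the next samples lie within angle $\pi/4$ of that edge. The cut passes between two of them, so $P_2\ge\frac38>\frac14$.

(iv) Cut first along a plane containing the third axis, and afterwards always bisect the angle of the remaining wedge. Each such plane halves the mass and is the cut of two mirror-image candidates, so the exact rule allows it. The law of $f_\pi(Z_k)$ stays symmetric in the third coordinate, whereas that coordinate of $f_\pi(z^*)$ is nonzero. □

### B.3. Performance guarantee

**Lemma 2.** *Under Assumptions 1 and 2:*

(i) *For $w\neq0$, $\ \mu\{u:|\langle u,w\rangle|\le\lambda\}\le\sqrt{2/\pi}\,\kappa\lambda/|w|$.*

(ii) *There are $A,\alpha>0$ such that $\mu(V)\le A\operatorname{vol}(V\cap B_1)$ for every Borel cone $V$, and $\mu(D)\ge\alpha\operatorname{vol}(D)$ for every Borel set $D\subset B_2$.*

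*Proof.* By change of variables, $\mu$ has a density $q$ with

$$M_r^{-d}\,\varphi(f_r^{-1}(u))\ \le\ q(u)\ \le\ L_r^d\,\varphi\big((u-f_r(0))/M_r\big).$$

The upper bound is $(L_rM_r)^d$ times the density of $\mathcal N(f_r(0),M_r^2I)$, whose one-dimensional marginals have density at most $1/(M_r\sqrt{2\pi})$. The slab has width $2\lambda/|w|$, which gives (i) with $\kappa=L_r^dM_r^{d-1}$. If $f_r$ is affine, then $\langle f_r(Z),w\rangle$ is normal with standard deviation at least $|w|/L_r$, which gives (i) with $\kappa=L_r$.

For (ii), $q$ is bounded away from zero on $B_2$. It is also at most a constant times $\exp(-|u|^2/(4M_r^2))$, and the integral of this radial function over a cone $V$ is proportional to $\operatorname{vol}(V\cap B_1)$. □

We now prove Theorem 1.

*Proof of (a).* For $w=g(a)-g(b)\neq0$, inclusion–exclusion and Lemma 2(i) give

$$m(a,b)+m(b,a)=P_k+\mu\big(V_k\cap\{|\langle u,w\rangle|\le\lambda\}\big)\le P_k+\frac{\omega}{|w|}\,C\lambda.\tag{5}$$

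Hyperplanes are $\mu$-null, so $m$ is continuous on such pairs. We find a pair of candidates with $m(a,b)=m(b,a)$.

If $\epsilon>0$ or $k=0$, the origin is interior to $V_k$, and we take $x=0$. Otherwise, for $d\ge3$, take any interior point $x$ of $V_k$. Let $e$ run around a small circle centered at $0$ in a plane orthogonal to $x$. The points $x\pm e$ lie in $V_k$ and on different rays. The function

$$e\mapsto m(x+e,x-e)-m(x-e,x+e)$$

is continuous and odd, so it vanishes somewhere.

In the remaining case, $d=2$, $\epsilon=0$ and $k\ge1$, the set $V_k$ is a sector of angle at most $\pi$. Slide two unit vectors $a,b$, a small fixed angle apart, from one edge to the other. By Lemma 1 the cut passes between them. So $m(a,b)-m(b,a)$ changes sign and again vanishes somewhere.

For the balanced pair, either $\lambda=0$, or $x=0$ and hence $|w|\ge\omega$. By (5), each answer retains mass at most $\frac12(P_k+C\lambda)$.

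The minimum in the exact rule is attained. For $\epsilon=0$ the balanced pair attains it. For $\epsilon>0$ all directions are available, and $m$ is a continuous function of two directions. The minimizing pair does at least as well as the balanced one, so

$$P_{k+1}-C\lambda\le\tfrac12(P_k-C\lambda).$$

Since $P_0=1$, we get $P_k\le(1-C\lambda)2^{-k}+C\lambda$. Now (2) gives (3). □

*Proof of (b).* Each $V_k$ is a convex cone, so we may normalize $|u^*|=1$. Fix $\eta\in(0,\pi)$, and let $E_\eta$ be the compact set of unit vectors at angle exactly $\eta$ from $u^*$.

It suffices to show that almost surely $V_k$ eventually misses $E_\eta$. Indeed, every $u\in V_k\setminus\mathbb Ru^*$ then has $\angle(u,u^*)<\eta$, because the segment from $u^*$ to $u$ lies in $V_k$. Such points are dense in $V_k$, so the supremum in (4) is at most $\eta$.

Fix $v\in E_\eta$. For $i=1,\dots,N$, put $t_i=i/(N+1)$ and $x_i=(1-t_i)u^*+t_iv$. For $i<j$, Lemma 1 shows that the linear function $\langle\cdot\,,g(x_i)-g(x_j)\rangle$ is positive at $x_i$ and negative at $x_j$. It is therefore positive at $u^*$ and negative at $v$. By continuity there is $\delta\in(0,\frac12)$ such that

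$$\langle u^*,g(a)-g(b)\rangle>0>\langle v',g(a)-g(b)\rangle\tag{6}$$

for all $i<j$, $a\in B(x_i,2\delta)$, $b\in B(x_j,2\delta)$ and $v'\in B(v,\delta)$.

Call a round *aligned* if its $i$-th sample lies in $B(x_i,2\delta)$ for every $i$. In such a round the rule picks two different samples, since these discard at least one sample under either answer, while a repeated sample discards none. By (6) and Assumption 1(iv), the answer then removes all of $B(v,\delta)$.

Suppose $V_k$ still contains some $v'\in B(v,\delta)$. A convex cone is closed under addition, so

$$(1-t_i)u^*+t_iv'+(V_k\cap B_\delta)\ \subset\ V_k\cap B(x_i,2\delta).$$

By Lemma 2(ii), the set on the left has mass at least $\alpha\delta^d\operatorname{vol}(V_k\cap B_1)\ge pP_k$, where $p=\alpha\delta^d/A$ does not depend on $k$. Given the past, the round is thus aligned with probability at least $p^N$. Hence

$$\Pr[V_k\cap B(v,\delta)\ne\emptyset]\le(1-p^N)^k.$$

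Finitely many of the balls $B(v,\delta)$ cover $E_\eta$, so almost surely $V_k$ eventually misses $E_\eta$. Taking $\eta=1,\frac12,\frac13,\dots$ proves (4). The limits in distribution follow because $g$ is continuous at $u^*$ and constant on rays. □

### B.4. One rule for both conclusions

*Proof of Proposition 3.* Let $\Pi_k$ cycle through the two-dimensional coordinate planes. On the unit circle of $\Pi_k$, the function $w\mapsto\mu(V_k\cap\{\langle u,w\rangle\ge0\})-P_k/2$ is continuous and odd. Let $w_k$ be one of its zeros.

**The exact rule may use the cut $w_k^\perp$.** This hyperplane halves the mass, so it contains a unit vector $e$ interior to $V_k$. Let $K$ be the convex hull of $\{g(a):|a|=1\}$. By Lemma 1, $g(a)$ is the unique maximizer of $\langle a,\cdot\rangle$ on $K$. Since $K$ is not a single point, it lies in no hyperplane. By the supporting hyperplane theorem, each of its boundary points has the form $g(a)$.

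Take chords of $K$ parallel to $w_k$ through interior points tending to $g(e)$. Write their endpoints as $g(a),g(b)$ with $|a|=|b|=1$. The function $\langle e,\cdot\rangle$ is constant on each chord and tends to its maximum on $K$, so both endpoints tend to $g(e)$. Since $g$ is a continuous injection on the unit sphere, $a,b\to e$. Eventually $a,b\in V_k$, and this pair has cut $w_k^\perp$. It halves the mass, so it is a minimizer.

**These cuts give (4).** Orient $w_k$ so that $V_{k+1}=V_k\cap\{\langle u,w_k\rangle\ge0\}$. Put $V_\infty=\bigcap_kV_k$ and $D_k=(V_k\setminus V_{k+1})\cap B_1$. Let $h_k$ be the largest distance from a point of $V_k\cap B_1$ to $V_\infty$. By compactness, $h_k\to0$. Since $V_\infty\subset V_{k+1}$, we have $-h_k\le\langle u,w_k\rangle<0$ on $D_k$. By Lemma 2(ii),

$$\operatorname{vol}(D_k)\ge\frac{P_k}{2A}\ge\frac{\alpha}{2A}\operatorname{vol}(V_k\cap B_2).$$

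Fix an integer $n>2A/\alpha$ and a unit vector $v\in V_\infty$. The translates $D_k+jv/n$, for $1\le j\le n$, lie in $V_k\cap B_2$, and their total volume exceeds its volume. Two of them must overlap, which forces $0\le\langle v,w_k\rangle\le nh_k$.

Every limit point of $(w_k)$ is therefore orthogonal to $V_\infty$, and each coordinate plane contains such a limit point. So $u_i^*v_j=u_j^*v_i$ for all $v\in V_\infty$ and all $i,j$, which means $V_\infty\subset\mathbb Ru^*$. By compactness, $V_k$ eventually misses each $E_\eta$. This implies (4), as shown at the start of the proof of (b). □
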